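# The minimax rate for upgrading survival models with new covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

A published survival model that omits newly measured covariates is inconsistent for the enlarged relative risk function, and its bias depends on the censoring and baseline hazard of a study that is usually inaccessible. We determine, up to constant factors, how much black-box access to such models can help in fitting a nonparametric proportional hazards model to a new cohort. The minimax squared error has four parts. New covariate effects are learned at the rate set by the number $N$ of events. Old covariate effects are learned at the rate set by the number of individuals whose covariates are recorded, which may be far larger. The errors of the external models enter additively, until it becomes better to ignore them. Finally, ignorance of the external study designs costs $\log N/(N\log\log N)$. An estimator computed from $O(\log^2N)$ convex programs attains this rate without knowing which external models are accurate. We also show that, in the worst case, convex aggregation does not improve on the rate available from the new data alone.

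## 1 Introduction

Risk scores outlive the studies that produced them. When a later cohort measures an additional predictor, such as a polygenic score, the analyst can usually evaluate the old score but cannot see its training data. The new cohort may also be large and yet contain few events. Underwood et al. (2025) study an example of this kind, adding three covariates to the SCORE2 cardiovascular model using the UK Biobank, where the outcome is rare.

Their procedure, CARE, selects a convex combination of the external scores and a kernel estimator fitted to the new cohort. They prove that it competes with the best such combination. This protects against a poor external model, but leaves open how much can be gained from a good one. A score that omits a relevant covariate stays a fixed distance from the true relative risk, however large its training sample. Nor does it estimate the old covariates' contribution to that risk. It absorbs the effects of correlated omitted variables, and it is further distorted by the non-collapsibility of hazard ratios (Struthers and Kalbfleisch, 1986).

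We find the minimax rate for this problem. To describe it, suppose that there is one external model and that the log-relative risk is $g_0+h_0$. Here $g_0$ depends on the old covariates, and $h_0$ contains the new effects and their interactions. Let $t^{-a_1}$ and $t^{-a_0}$ be the usual squared-error rates for regression over the respective Sobolev classes with $t$ observations. Suppose that the new data comprise $m$ covariate vectors and about $N$ events. Suppose also that the external score is within $\delta$ of the large-sample limit of a reduced Cox fit in a study of unknown design. Then the minimax squared error is of exact order

$$
N^{-a_0}\;+\;m^{-a_1}\;+\;\bigl(\delta^2\wedge N^{-a_1}\bigr)\;+\;\frac{\log N}{N\log\log N}. \tag{1}
$$

Without the external model the rate is $N^{-a_0}+N^{-a_1}$. An accurate reduced model thus makes every participant as informative about $g_0$, in rate, as an observed event. No model for the distribution of the new covariates given the old is required.

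Section 2 shows that every reduced Cox fit solves a monotone conditional moment equation, which involves the unknown design only through two entire functions. Section 3 turns this into an estimator. In Section 4, Theorem 3 bounds its error for general kernels and for several external models with different covariate sets. Theorem 4 gives the matching lower bound, and Proposition 5 shows that convex aggregation cannot improve on $N^{-a_1}$. Section 5 discusses computation, and the appendix contains all proofs.

Treating a reduced model as a moment constraint on a full model is an established idea in parametric statistics (Chatterjee et al., 2016). It has been extended to several studies with a reference sample of covariates (Kundu et al., 2019), to black-box predictions (Han et al., 2023; Dai and Shao, 2026) and to published survival probabilities (Huang et al., 2016). We borrow this idea. Those results concern the asymptotic variance of a finite-dimensional parameter. Here the rate itself changes, and the form of the constraint is unknown. For survival outcomes, Wang et al. (2023) and Jeon et al. (2026) shrink towards external predictions in Kullback–Leibler divergence. Wang et al. (2026) obtain rates for an external offset with a correction of fixed dimension.

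In nonparametric regression, Zhou (2026) identifies the transition in the third term of (1) for a black box that is close to the truth. Kwon and Ham (2026) combine a black box with unlabelled data, and gain when the residual left by the black box is small or smooth. Su et al. (2026), following Xia and Wainwright (2024), obtain minimax rates up to logarithms when pseudo-labels admit a smooth calibration. In our problem, the difference between the truth and the external score is neither small nor smoother than the truth. The score may even be constant and still improve the rate. To our knowledge, no minimax rate was previously available for upgrading from reduced survival models.

## 2 Set-up and preliminary results

### 2.1 Notation

Put $[n]=\{1,\ldots,n\}$ and $a\wedge b=\min(a,b)$. The covariate law is $P$. We write $Pf$ for an integral and $\|\cdot\|_2$ for the $L_2(P)$-norm. Log-relative risks are identified only up to constants, so our loss is the square of
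$$\mathrm d(f,f')=\inf_{c\in\mathbb R}\|f-f'-c\|_2 .$$
Covariate spaces are standard Borel, and kernels are measurable with separable Hilbert spaces.

### 2.2 Data and partial likelihood functions

The covariate $W=(X_1,\ldots,X_J,Z)$ consists of $J$ blocks of old covariates and a block $Z$ of new ones. Survival and censoring times $T_{\mathrm S},T_{\mathrm C}$ are independent given $W$, and $T_{\mathrm S}$ has hazard $\lambda_0(t)e^{f_0(W)}$ on $[0,1]$. With $T=T_{\mathrm S}\wedge T_{\mathrm C}$, we assume that
$$\inf_w\mathbb P(T\ge1\mid W=w)\ge q_1>0. \tag{2}$$

For $n$ independent participants we observe $W_i$, the at-risk process $Y_i(t)=\mathbb 1\{T_i\ge t\}$ and the counting process $\mathcal N_i(t)$ of the observed event. We may also have $m-n\ge0$ further independent draws from $P$. Set
$$\Lambda=\int_0^1\lambda_0(t)\,dt,\qquad N=n\Lambda,\qquad \kappa=\Bigl\lceil\frac{\log N}{\log\log N}\Bigr\rceil .$$
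For bounded $f_0$, condition (2) bounds $\Lambda$ above, and the expected number of events is of order $N$. None of our constants depends on $\Lambda$, so rare events give $N\ll m$ even when $m=n$. The partial likelihood loss on $\mathcal I\subseteq[n]$ is
$$\ell_{\mathcal I}(f)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\int_0^1\Bigl\{\log\sum_{i'\in\mathcal I}Y_{i'}(t)e^{f(W_{i'})}-f(W_i)\Bigr\}\,d\mathcal N_i(t).$$

### 2.3 Reproducing kernel Hilbert spaces

Let $\mathcal H_0$ be a reproducing kernel Hilbert space (RKHS) of functions of $W$. For $j\in[J]$, let $\mathcal H_j$ be an RKHS of functions of $X_j$. Denote the kernels by $k_0,\ldots,k_J$. Let $\mathcal H$ have kernel $1+\sum_{j=0}^Jk_j$, which we take to be bounded by $K$. We assume that
$$f_0=h_0+\sum_{j=1}^Jg_{0j},\qquad \|h_0\|_{\mathcal H_0}^2+\sum_{j=1}^J\|g_{0j}\|_{\mathcal H_j}^2\le M^2. \tag{3}$$
For $j\ne j'$, we assume that the law of $(X_j,X_{j'})$ has a density with respect to the product of its marginals, with $L_2$-norm at most $\chi$. This condition is familiar from backfitting (Breiman and Friedman, 1985). When $J=1$ it is vacuous, and (3) imposes no additivity among the old covariates.

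Each space has an orthonormal basis $(\phi_r)$ that is also orthogonal in $L_2(P)$. With $\nu_r=\|\phi_r\|_2^2$, its effective dimension is $\sum_r\nu_r/(\nu_r+\gamma)$. Write $H_j(\gamma)$ for that of $\mathcal H_j$, and define
$$r_j(t)=\inf_{\gamma>0}\Bigl\{\gamma+\frac{H_j(\gamma)}t\Bigr\},\qquad \tau(\gamma)=\sup\bigl\{\|f\|_\infty^2:\|f\|_{\mathcal H}\le1,\ \|f\|_2^2\le\gamma\bigr\}.$$
Thus $r_j(t)$ is the usual kernel regression rate at sample size $t$. We will need $\tau(N^{-1/2})$ to be small. By Lemma 2 of Underwood et al. (2025), $\tau(\gamma)$ is at most twice their quantity $\gamma H_{\infty,\gamma}$, which they also require to be small.

### 2.4 External models

We can evaluate fixed functions $\tilde f_l$, indexed by a finite set $\mathcal M$, with $\|\tilde f_l\|_\infty\le M$. Model $l$ depends on $X_{S_l}=(X_j:j\in S_l)$. The non-empty sets $S_l$ cover $[J]$ and may overlap.

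We first describe what such a model estimates. Fix $\rho>0$ and $S\subseteq[J]$. An *external design* is a population with the following properties.

1. The law $Q$ of $X_S$ has the same null sets as its law under $P$. Given $X_S$, the other covariates are distributed as under $P$.
2. The hazard is $\lambda_{\mathrm E}(t)e^{f_0(W)}$, with cumulative baseline hazard $\Lambda_{\mathrm E}(1)\le\rho$.
3. Censoring is independent of the covariates and survival time, and an event is observed in $[0,1]$ with positive probability.

Let $F$ be the sub-distribution function of the observed event time. Given $X_S=x$, let $p_{\mathrm E}(x)$ be the probability of an observed event in $[0,1]$, and let $q_{\mathrm E}(x,t)$ be the survival function of $T_{\mathrm S}$. A *Cox limit* is a bounded function of $X_S$ that minimises the population partial likelihood loss
$$\ell_{\mathrm E}(f)=\int_0^1\log Q\{q_{\mathrm E}(\cdot,t)e^f\}\,dF(t)-Q(p_{\mathrm E}f).$$
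This reduced model is generally misspecified, so its limit depends on $Q$, $\lambda_{\mathrm E}$ and the censoring law. All three are unknown to us.

**Definition 1 (Reductions).** A *reduction* of $f_0$ to $S$ is a function
$$f^\dagger(x)=c+\log\frac{\mathbb E\{A(f_0(W))\mid X_S=x\}}{\mathbb E\{B(f_0(W))\mid X_S=x\}}, \tag{4}$$
where $c\in\mathbb R$ and, for probability measures $\pi_A,\pi_B$ on $[0,\rho]$,
$$A(y)=\int\frac{1-\exp(-ue^y)}u\,d\pi_A(u),\qquad B(y)=\int\exp(-ue^y)\,d\pi_B(u).$$
The first integrand is $e^y$ at $u=0$.

**Proposition 2 (Characterisation of Cox limits).** *Every external design has a Cox limit, unique up to constants and null sets. It is a reduction in which $\pi_A$ and $\pi_B$ are supported on $[0,\Lambda_{\mathrm E}(1)]$.*

Point masses in Definition 1 also give the logarithm and the logit of the risk at a fixed horizon. Our method therefore need not know which kind of score was published. We measure external error by
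$$\delta_l=\inf\{\mathrm d(\tilde f_l,f^\dagger):f^\dagger\text{ is a reduction of }f_0\text{ to }S_l\},\qquad \delta_{(j)}=\min_{l:\,j\in S_l}\delta_l .$$
The upper bound does not assume that any $\delta_l$ is small. Sampling error in an external study contributes to $\delta_l$, as do departures from properties 1–3, such as covariate-dependent censoring. Omitting covariates does not.

## 3 Methodology

Equation (4) says that
$$\mathbb E\{\psi(f_0,f^\dagger)\mid X_S\}=0,\qquad \psi(y,t)=A(y)-e^{t-c}B(y). \tag{5}$$
This equation involves no outcomes, and $\psi$ is strictly increasing in $y$. When $J=1$, it therefore determines $g_{01}$ from $h_0$, $\psi$ and the covariate distribution. Moreover, $A$ and $B$ are entire functions of $e^y$, so $O(\kappa)$ coefficients describe $\psi$ to accuracy $N^{-1/2}$. Only $h_0$ and these coefficients have to be learned from events.

We alternate between linearising (5) and minimising the partial likelihood loss over its approximate solutions. This combines profile smoothing (Speckman, 1988) with the decreasing regularisation of Bakushinskii (1992).

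Divide the participants into an initial set and a validation set, each of size $\lfloor n/4\rfloor$, and folds of sizes $\lfloor n/(8i^2)\rfloor$ for $i\le\lceil\log_2N\rceil$. At least $m/4$ covariate vectors remain. They form the *reference sample*, whose empirical measure is $P_m$.

There are three tuning constants, $C_1$, $R$ and $\eta$. Put $b_0=2M\sqrt K+2$. Let $\Phi$ be a finite set of measurable functions $\mathbb R^2\to[1/C_1,C_1]$ that approximates, uniformly to within $\eta$ on $[-b_0,b_0]^2$, every $C_1$-Lipschitz function with that range. Fix a covariate value $w_\circ$.

### 3.1 A single update

A *configuration* consists of a set $\mathcal J\subseteq[J]$ and, for each $j\in\mathcal J$, a function $\varphi_j\in\Phi$ and a model $l(j)$ with $j\in S_{l(j)}$. Blocks outside $\mathcal J$ are treated as new. Accordingly, let $\mathcal H_\circ$ have kernel $k_0+\sum_{j\in[J]\setminus\mathcal J}k_j$.

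Given a configuration, a pilot estimate $\bar f$ and $\gamma>0$, define for $j\in\mathcal J$
$$\omega_j=\varphi_j\bigl(\bar f-\bar f(w_\circ),\tilde f_{l(j)}\bigr),\qquad V_j=\operatorname{span}\Bigl\{1,\ \bar f,\ \frac{e^{r\bar f}}{\omega_j},\ \frac{e^{\tilde f_{l(j)}+r\bar f}}{\omega_j}:r=0,\ldots,\kappa\Bigr\}.$$
Let $\mathcal S_j$ be the weighted kernel ridge smoother
$$\mathcal S_jv=\operatorname*{argmin}_{g\in\mathcal H_j}\ P_m\{\omega_j(v-g)^2\}+\gamma\|g\|_{\mathcal H_j}^2 .$$
For $g,g'\in\prod_{j\in\mathcal J}\mathcal H_j$, write $g_+=\sum_jg_j$ and set
$$\langle g,g'\rangle_\gamma=\sum_j\bigl\{P_m(\omega_jg_jg_j')+\gamma\langle g_j,g_j'\rangle_{\mathcal H_j}\bigr\},\qquad (\mathcal Tg)_j=g_j+\mathcal S_j(g_+-g_j).$$

Different external models need different weights, so the backfitting operator $\mathcal T$ is not self-adjoint and we cannot assume it to be invertible. It is, however, the identity plus an operator of finite rank. Let $E$ be the span of its right singular vectors with singular values below $1/2$, and let $\mathcal T^+$ be the pseudo-inverse that discards those singular values. Then $\|\mathcal T^+\|\le2$, and $\mathcal T^+\mathcal T$ is the projection onto $E^\perp$. Directions in $E$ will be learned from events.

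The update minimises the partial likelihood loss of one fold over the convex set
$$\mathcal C=\Bigl\{h+g_+:\ \|h\|_{\mathcal H_\circ}\le M,\ \ \sum_j\|g_j\|_{\mathcal H_j}^2\le R^2,\ \ g\in\mathcal T^+\bigl(\mathcal S_j(v_j-h)\bigr)_j+E\ \text{ for some }v_j\in V_j\Bigr\}. \tag{6}$$
When $|\mathcal J|=1$, the last constraint is simply $g=\mathcal S(v-h)$. When $\mathcal J$ is empty, $\mathcal C$ is a ball in $\mathcal H_\circ$.

### 3.2 Iteration and parameter tuning

Let $\hat f_{\mathrm{init}}$ minimise the loss on the initial set over $\{\|f\|_{\mathcal H}\le M\}$. For every configuration and every $I\le\lceil\log_2N\rceil$, start from $\hat f_{\mathrm{init}}$ and perform updates for $i=I,I-1,\ldots,1$. Update $i$ uses fold $i$, the preceding output as its pilot, and
$$\gamma_i=2^{i-I}N^{-1/2}.$$
The candidates are the final outputs of these runs, $\hat f_{\mathrm{init}}$ and the external models. Our estimator $\hat f$ is the candidate with the smallest loss on the validation set.

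## 4 Theoretical analysis

### 4.1 Rate of convergence

Define
$$\mathcal E=r_0(N)+\sum_{j=1}^J\Bigl[r_j(N)\wedge\bigl\{r_j(m)+\delta_{(j)}^2\bigr\}\Bigr].$$

**Theorem 3 (Rate of convergence).** *There exist $C_1,R,\eta$ and $C_0$, depending only on $M,K,q_1,\rho,\chi,J$ and $|\mathcal M|$, with the following property. If $N\ge C_0$ and $\tau(N^{-1/2})\le1/C_0$, then for every $s\ge1$, with probability at least $1-e^{-s}$,*
$$\mathrm d(\hat f,f_0)^2\le C_0\Bigl[\Bigl\{\mathcal E\wedge\min_{l\in\mathcal M}\mathrm d(\tilde f_l,f_0)^2\Bigr\}+\frac{\kappa+s}N\Bigr].$$

Up to the last term, $\hat f$ matches both the kernel rate and the best external model, as CARE does. In addition, each block benefits from the most accurate model that contains it. Several models can contribute at once even though none is close to $f_0$. The procedure uses neither the values $\delta_l$ nor the eigenvalues of the kernels.

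### 4.2 Minimax lower bound

Let $W$ take values in a unit cube, with $X_j\in[0,1]^{p_j}$, and let $Z_1$ be a coordinate of $Z$. For $j\in[J]$, let $\mathcal H_j$ be the $L_2$-Sobolev space of order $\alpha_j>p_j/2$. Let $\mathcal H_0$ be the Sobolev space of order $\alpha_0>p_0/2$ in $p_0$ specified coordinates of $W$, one of which is $Z_1$. Put
$$a_j=\frac{2\alpha_j}{2\alpha_j+p_j},\qquad j=0,\ldots,J.$$
We also allow $\mathcal H_0$ to consist of the affine functions of its coordinates, in which case $a_0=1$.

Fix $q_1\in(0,1)$ and $0<\Lambda\le\frac12\log(1/q_1)$. From now on, the numbers $\delta_l>0$ are prescribed tolerances. Let $\mathcal P$ contain all data distributions and external models such that:

- $P$ has a density with values in $[1/2,2]$;
- the cumulative baseline hazard is $\Lambda$, and (2) and (3) hold;
- each $\tilde f_l$ is bounded by $M$ and lies within $\mathrm d$-distance $\delta_l$ of the Cox limit of some external design for $S_l$.

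**Theorem 4 (Minimax rate).** *For all sufficiently large $N$ and all $m\ge n$,*
$$\inf_{\check f}\sup_{\mathcal P}\mathbb E\,\mathrm d(\check f,f_0)^2\ \asymp\ N^{-a_0}+\sum_{j=1}^J\Bigl\{m^{-a_j}+\bigl(\delta_{(j)}^2\wedge N^{-a_j}\bigr)\Bigr\}+\frac{\log N}{N\log\log N}.$$
*The infimum is over estimators with access to the new data and to all values of the external models. The estimator $\hat f$ attains the rate. Neither the implied constants nor the threshold for $N$ depends on $n,m,\Lambda$ or $(\delta_l)$.*

If $m\asymp N$, arbitrarily accurate reduced models give no improvement in rate. At the other extreme, the last term survives even when $P$ and $h_0$ are known and the tolerances are arbitrarily small. Its proof varies the external censoring law so that many different relative risks produce the same published score. This order is familiar from the estimation of entire functions (Ibragimov, 2001). The work here lies in showing that censoring generates a family of that size.

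### 4.3 Comparison with convex aggregation

Take $J=|\mathcal M|=1$. Let $(\hat f_\gamma)_{\gamma\in\Gamma}$ be any square-integrable estimators that use the new data alone. Fix $M'\ge1$, and call $(\gamma,\theta)\in\Gamma\times[0,1]$ *admissible* if $\|\hat f_\gamma\|_2\le M'$ or $\theta\notin(1-1/M',1)$. This covers bounded estimators with arbitrary weights, and arbitrary estimators with weights on a fixed finite grid.

**Proposition 5 (Limit of convex aggregation).** *There exists $C_0$, depending only on $M'$ and the fixed parameters of $\mathcal P$, such that if $N\ge C_0$ and $\log|\Gamma|\le N^{1-a_1}/C_0$, then for all $m\ge n$ and $\delta_1>0$,*
$$\sup_{\mathcal P}\mathbb E\min_{(\gamma,\theta)\text{ admissible}}\mathrm d\bigl((1-\theta)\hat f_\gamma+\theta\tilde f_1,\ f_0\bigr)^2\ge N^{-a_1}/C_0 .$$

**Example 6 (Adding linear effects).** Take five old covariates with $\alpha_1=3$, finitely many new linear effects, and $\delta_1^2\le1/N$. Convex aggregation has worst-case squared error at least of order $N^{-6/11}$, even with oracle weights. The error of $\hat f$ is of order $N^{-9/11}$ when $m=N^{3/2}$, and $\log N/(N\log\log N)$ when $m\ge N^{11/6}$.

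## 5 Implementation details

The ranges of the smoothers, and the space $E$, are spanned by kernel sections at the reference points. The function $h$ enters an update only through its norm and its values on the reference sample and the current fold. By the representer theorem, each update is therefore a convex program in $O(m)$ variables with two quadratic constraints, and its minimum is attained. The number of configurations does not grow with the sample sizes, so there are $O(\log^2N)$ programs.

We have treated $N$ as known. The proofs use only $N\asymp n\Lambda$, so the event count in a held-out fraction of the cohort can replace it. The set $\Phi$ and the sample splitting were chosen to simplify the analysis. They lead to large constants, and we have not evaluated the procedure numerically.

## Appendix A. Proofs and technical details

### A.1 Proofs for Section 2

*Proof of Proposition 2.* Since $\ell_{\mathrm E}$ is convex, a bounded $f$ minimises it if and only if, for $Q$-almost every $x$,
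$$e^{f(x)}=p_{\mathrm E}(x)\Big/\int_0^1\frac{q_{\mathrm E}(x,t)}{Q\{q_{\mathrm E}(\cdot,t)e^f\}}\,dF(t). \tag{7}$$
Both $p_{\mathrm E}$ and $q_{\mathrm E}$ are bounded away from zero and infinity. By Birkhoff (1957), an integral operator with such a kernel strictly contracts the projective metric $\sup\log(u/v)-\inf\log(u/v)$. Taking reciprocals and multiplying by $p_{\mathrm E}$ are isometries. The right side of (7) thus defines a strict contraction on the complete space of bounded measurable functions $f$ modulo constants.

Its fixed point satisfies (7) up to a constant factor. Clearing the denominator and integrating against $Q$ shows that this factor is one. Any almost-everywhere solution can be modified on a null set to solve (7) everywhere, which gives uniqueness.

With $U=\Lambda_{\mathrm E}(T_{\mathrm C}\wedge1)$, we have $p_{\mathrm E}(x)=\mathbb E\{1-\exp(-Ue^{f_0})\mid X_S=x\}$. Take $\pi_A(du)=u\,\mathbb P(U\in du)/\mathbb EU$. Take $\pi_B$ to be the normalised image under $\Lambda_{\mathrm E}$ of $dF(t)/Q\{q_{\mathrm E}(\cdot,t)e^f\}$. Then (7) becomes (4). ∎

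We will use three consequences of (4) and (7).

- **(L1)** For fixed $Q$, baseline hazard and censoring law, the Cox limit depends only on the conditional law of $f_0(W)$ given $X_S$. It is constant if $f_0(W)$ is independent of $X_S$.
- **(L2)** If $f_0$ is a function of $X_S$, then it is the Cox limit. Indeed, $dF(t)=\mathbb P(T_{\mathrm C}\ge t)\,Q\{q_{\mathrm E}(\cdot,t)e^{f_0}\}\,d\Lambda_{\mathrm E}(t)$, so (7) holds.
- **(L3)** As $\Lambda_{\mathrm E}(1)\to0$, the Cox limit converges uniformly, modulo constants, to $\log\mathbb E(e^{f_0}\mid X_S)$.

### A.2 Proofs for Section 4

#### A.2.1 Local deviation bounds

Say that a class $\mathcal U$ has *size* $(D,\gamma)$ if
$$\mathcal U\subseteq V+\Bigl\{\sum_rc_rv_r:\sum_rc_r^2\le1\Bigr\}$$
for a linear space $V$ of dimension at most $D$ and functions with $\sum_r\|v_r\|_2^2\le D\gamma$. Splitting the eigenvalues at $\gamma$ shows that the unit ball of an RKHS with effective dimension $H(\gamma)$ has size $(2H(\gamma),\gamma)$. Every class below lies in a separable RKHS plus a finite-dimensional space, so the suprema are measurable.

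The next lemma uses the localisation argument of Bartlett et al. (2005).

**Lemma 7 (Local deviations).** *Let $(W_i,\zeta_i)_{i\in[n]}$ be independent copies of $(W,\zeta)$, where $|\zeta|\le b$ and $\mathbb E(\zeta^2\mid W)\le b\lambda$. Let $\mathcal U$ have size $(D,\gamma)$ and be uniformly bounded by $b$. For $s\ge1$, put $\epsilon^2=\gamma+(D+s)/(n\lambda)$. Each statement below holds for all $u\in\mathcal U$ with probability at least $1-e^{-s}$, where $C$ depends only on $b$.*

*(a)* $|(P_n-\mathbb E)(\zeta u)|\le C\lambda\epsilon(\|u\|_2+\epsilon)$.

*(b) If $\lambda=1$ and $\theta\in(0,1)$ is fixed, then $|(P_n-\mathbb E)(\zeta u^2)|\le\theta\|u\|_2^2+C\epsilon^2/\theta$.*

*Proof.* We may take $\mathcal U$ to be star-shaped about zero and each $v_r$ to be orthogonal to $V$. For $t\ge\epsilon$, let $\mathcal U_t=\{u\in\mathcal U:\|u\|_2\le t\}$. The $V$-component of any $u\in\mathcal U_t$ has norm at most $t$. Expand it in an orthonormal basis. For independent random signs $\sigma_i$, Cauchy–Schwarz gives
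$$\mathbb E\sup_{u\in\mathcal U_t}\Bigl|\frac1n\sum_i\sigma_i\zeta_iu(W_i)\Bigr|\le\sqrt{\frac{b\lambda}n}\bigl(t\sqrt D+\sqrt{D\gamma}\bigr)\le C\lambda\epsilon t .$$

By Bousquet (2002), with probability at least $1-e^{-s}$, the supremum of centred empirical averages is at most twice its mean plus $C(\sqrt{vs/n}+b's/n)$. Here $v$ bounds the variances and $b'$ bounds the functions. With symmetrisation, this gives $\sup_{\mathcal U_t}|(P_n-\mathbb E)(\zeta u)|\le C\lambda\epsilon t$. Take $t=\epsilon$, and rescale any $u$ of larger norm, to obtain (a).

For (b), the map $y\mapsto\zeta_iy^2$ vanishes at zero and is $2b^2$-Lipschitz on $[-b,b]$. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) and the same argument give $\sup_{\mathcal U_t}|(P_n-\mathbb E)(\zeta u^2)|\le C\epsilon t$. Rescaling bounds the deviation for general $u$ by $C\epsilon t+C\epsilon\|u\|_2^2/t$. Take $t=C\epsilon/\theta$. ∎

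#### A.2.2 Partial likelihood with few events

**Lemma 8 (Oracle inequality).** *Let $\mathcal C$ be a non-random union of $G$ classes of size $(D,\gamma)$. Suppose that $f_0$ and all members of $\mathcal C$ are bounded by $b$. If $\check f$ minimises $\ell_{[n]}$ over $\mathcal C$, then for $s\ge1$, with probability at least $1-e^{-s}$,*
$$\mathrm d(\check f,f_0)^2\le C\Bigl\{\inf_{f\in\mathcal C}\mathrm d(f,f_0)^2+\gamma+\frac{D+\log G+s}{n\Lambda}\Bigr\},$$
*where $C$ depends only on $b$ and $q_1$.*

*Proof.* Consider one of the $G$ classes, and put $\epsilon^2=\gamma+(D+s)/(n\Lambda)$. We show that if $\epsilon$ is below a small constant, then with probability at least $1-Ce^{-s}$, uniformly over that class,
$$C^{-1}\mathrm d(f,f_0)^2-C\epsilon^2\le\frac{\ell_{[n]}(f)-\ell_{[n]}(f_0)}\Lambda\le C\,\mathrm d(f,f_0)^2+C\epsilon^2. \tag{8}$$
The lemma follows on replacing $s$ by $s+\log(CG)$ and taking a union bound. If the resulting $\epsilon$ is not small, the lemma is trivial by boundedness.

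Recall that $\Lambda\le e^b\log(1/q_1)$. The class $\mathcal U=\{f-f_0-c:|c|\le2b\}$ has size $(D+2,\gamma)$. Let $\bar{\mathcal N}=n^{-1}\sum_i\mathcal N_i$. By Chernoff bounds and Lemma 7(b), we may assume that $P_nY(1)\ge q_1/2$, that $\Lambda/C\le\bar{\mathcal N}(1)\le C\Lambda$, and that
$$P_nu^2\le2\|u\|_2^2+C\epsilon^2,\qquad P_n\{Y(1)u^2\}\ge\frac{q_1}2\|u\|_2^2-C\epsilon^2\qquad(u\in\mathcal U). \tag{9}$$

Let $\mathbb E_t$ and $\operatorname{Var}_t$ refer to the distribution on participants with weights proportional to $Y_i(t)e^{f_0(W_i)}$. With $u=f-f_0-P(f-f_0)$,
$$\ell_{[n]}(f)-\ell_{[n]}(f_0)=\int_0^1(\log\mathbb E_te^u-\mathbb E_tu)\,d\bar{\mathcal N}(t)-\frac1n\sum_i\int_0^1\{u(W_i)-\mathbb E_tu\}\,d\mathcal N_i(t). \tag{10}$$

Since $u$ is bounded, Taylor's theorem shows that the first integrand is within constant factors of $\operatorname{Var}_tu$. Also
$$C^{-1}P_n\{Y(1)(u-\mathbb E_tu)^2\}\le\operatorname{Var}_tu\le CP_nu^2 .$$
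Now $u-\mathbb E_tu$ belongs to $\mathcal U$ and has norm at least $\|u\|_2$. By (9), the first term of (10) lies between $\Lambda(\|u\|_2^2/C-C\epsilon^2)$ and $C\Lambda(\|u\|_2^2+\epsilon^2)$.

For the second term, introduce the martingales $\zeta_i(t)=\mathcal N_i(t)-\int_0^tY_i(t')e^{f_0(W_i)}\lambda_0(t')\,dt'$, with average $\bar\zeta$. The compensators cancel, so the term equals
$$P_n\{\zeta(1)u\}-\int_0^1\mathbb E_tu\,d\bar\zeta(t). \tag{11}$$
Given $W$, the variable $\zeta(1)$ is centred and bounded, with variance at most $e^b\Lambda$. Lemma 7(a) with $\lambda=\Lambda$ bounds the first part of (11) by $C\Lambda\epsilon(\|u\|_2+\epsilon)$.

The function $t\mapsto P_n\{Y(t)e^{f_0}u\}$ has supremum and total variation at most $e^bP_n|u|$. The function $1/P_n\{Y(t)e^{f_0}\}$ is monotone and bounded. Summation by parts therefore bounds the second part of (11) by $CP_n|u|\sup_t|\bar\zeta(t)|$.

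A martingale with jumps at most one and predictable variation at most $v$ has absolute supremum above $x$ with probability at most $2\exp[-x^2/\{2(v+x)\}]$ (van de Geer, 1995). Apply this to $n\bar\zeta$ with $v=ne^b\Lambda$. It gives $\sup_t|\bar\zeta(t)|\le C\Lambda\epsilon$ with probability at least $1-2e^{-s}$. By (9), the whole of (11) is then at most $C\Lambda\epsilon(\|u\|_2+\epsilon)$ in absolute value. Since $\|u\|_2=\mathrm d(f,f_0)$, this proves (8). ∎

#### A.2.3 Proof of Theorem 3

Constants $C$ depend only on the quantities listed in the theorem. We will choose further constants in the order $C_1,\theta,C_2,R,L,\eta,C_0$, with $R,L\ge1$. No constant $C$ depends on $R$, $L$ or $\eta$ until these have been fixed.

**Step 1: the configuration.** Put $\gamma_*=\mathcal E+(\kappa+s)/N$ and
$$\mathcal J=\{j:r_j(m)+\delta_{(j)}^2<r_j(N)\}.$$
For $j\in\mathcal J$, let $l(j)$ attain $\delta_{(j)}$. Write $f_0=h_\circ+g_{0+}$, where $g_0=(g_{0j})_{j\in\mathcal J}$ and $\|h_\circ\|_{\mathcal H_\circ}\le M$.

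Choose a reduction $f_j^\dagger$ to $S_{l(j)}$ with the same mean as $\tilde f_{l(j)}$ and with $\|\tilde f_{l(j)}-f_j^\dagger\|_2^2\le\gamma_*$. The logarithm in (4) is uniformly bounded, and hence so are $c$ and $f_j^\dagger$. Let $\psi_j$ be the associated function in (5). Its derivatives of order at most two are uniformly bounded on bounded sets, and $\partial_y\psi_j(y,t)\ge\exp(y-\rho e^y)$. For large enough $C_1$, some $\varphi_j\in\Phi$ is therefore within $\eta$ of
$$(y,t)\mapsto\partial_y\psi_j\bigl(y+f_0(w_\circ),t\bigr)$$
on $[-b_0,b_0]^2$. We analyse this non-random configuration. Define
$$\xi_j=\psi_j(f_0,f_j^\dagger),\qquad\omega_j^0=\partial_y\psi_j(f_0,\tilde f_{l(j)}).$$

Let $\psi_j^\kappa$ be obtained by truncating the power series of $A$ and $B$ in $e^y$ at degree $\kappa$. On $[-b_0,b_0]^2$, for $N\ge C_0$,
$$|\psi_j-\psi_j^\kappa|\le C^\kappa/\kappa!\le N^{-1/2}. \tag{12}$$

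**Step 2: the reference sample.** If $\gamma>r_j(t)$, then $H_j(\gamma)\le t\gamma$ by monotonicity. Effective dimension is subadditive over sums of kernels, because
$$\operatorname{tr}\{\Sigma_1(\Sigma_1+\Sigma_2+\gamma)^{-1}\}\le\operatorname{tr}\{\Sigma_1(\Sigma_1+\gamma)^{-1}\}$$
for positive operators. Since $N\le Cm$, the unit balls of $\mathcal H_\circ$ and $\mathcal H$ have sizes $(CN\gamma_*,\gamma_*)$ and $(Cm\gamma_*,\gamma_*)$ respectively.

Fix $\theta\le1/2$, and let $(\phi_r,\nu_r)$ be the basis and eigenvalues of $\mathcal H_\circ$. There exists $C_2=C_2(\theta)\ge1$ such that, with probability at least $1-Ce^{-s}$, the following hold for every $\gamma\ge C_2\gamma_*$ and $j\in\mathcal J$:
$$|(P_m-P)(\zeta f^2)|\le\theta\bigl(\|f\|_2^2+\gamma\|f\|_{\mathcal H}^2\bigr)\qquad(f\in\mathcal H,\ \zeta\in\{1,\omega_j^0\}), \tag{13}$$
$$|P_m(\xi_jg)|\le C\sqrt\gamma\,\bigl(\|g\|_2+\sqrt\gamma\,\|g\|_{\mathcal H_j}\bigr)\qquad(g\in\mathcal H_j), \tag{14}$$
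$$P_m(\tilde f_{l(j)}-f_j^\dagger)^2\le C\gamma_*,\qquad\sum_{\nu_r\le\gamma_*}(P+P_m)\phi_r^2\le CN\gamma_*^2. \tag{15}$$
Here (13) and (14) follow from Lemma 7 and homogeneity, using $P(\xi_jg)=0$ from (5). Bernstein's inequality gives (15), because $\sum_r\phi_r^2\le K$ and $s/m\le C\gamma_*\le CN\gamma_*^2$.

We work on this event. By (13) and the bounds on the weights,
$$\|g\|_\gamma^2\asymp\sum_j\bigl(\|g_j\|_2^2+\gamma\|g_j\|_{\mathcal H_j}^2\bigr), \tag{16}$$
with constants that do not depend on $\theta$.

For Steps 3–5, suppose that $C_2\gamma_*\le\gamma\le N^{-1/2}$ and that the pilot satisfies
$$\|\bar f\|_{\mathcal H}\le M+R,\qquad\mathrm d(\bar f,f_0)^2\le L\gamma. \tag{17}$$
Put $\bar c=P(f_0-\bar f)$ and $u=f_0-\bar f-\bar c$, so that $\|u\|_{\mathcal H}\le CR$. Once $R$ and $L$ are known, we take $\eta=\theta\wedge(L+R^2)^{-1/2}$ and then take $C_0$ large. The definition of $\tau$ and (13) give
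$$\|u\|_\infty^2\le C(L+R^2)\tau(N^{-1/2})\le\eta^2,\qquad\eta^2P_mu^2\le C\gamma. \tag{18}$$
In particular, $\bar f-\bar f(w_\circ)$ is uniformly within $2\eta$ of $f_0-f_0(w_\circ)$. Hence $\|\omega_j-\omega_j^0\|_\infty\le C\eta$.

**Step 3: $E$ has bounded dimension.** The normal equations for the smoothers give
$$\bigl\langle(\mathcal S_jv_j)_j,g\bigr\rangle_\gamma=\sum_jP_m(\omega_jv_jg_j) \tag{19}$$
for arbitrary functions $v_j$. Therefore
$$\langle\mathcal Tg,g\rangle_\gamma=\|g\|_\gamma^2+\sum_{j\ne j'}P_m(\omega_jg_jg_{j'}).$$
By (13), polarisation and (16), replacing each summand by $P(\omega_j^0g_jg_{j'})$ changes the sum by at most $C\theta\|g\|_\gamma^2$.

The latter bilinear form has, with respect to the product of the marginals, kernel equal to $\mathbb E(\omega_j^0\mid X_j,X_{j'})$ times the density from Section 2.3. Its Hilbert–Schmidt norm is at most $C_1\chi$. It thus has at most $(C_1\chi/\theta)^2$ singular values above $\theta$. Requiring orthogonality to the corresponding singular functions defines a subspace of codimension at most $(JC_1\chi/\theta)^2$, on which
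$$\langle\mathcal Tg,g\rangle_\gamma\ge(1-C\theta)\|g\|_\gamma^2 .$$
This $C$ does not depend on $\theta$. Fix $\theta$ so that $C\theta\le1/2$. The subspace then meets $E$ only at zero, and so $\dim E\le C$.

**Step 4: $\mathcal C$ is small.** By (19), $\|(\mathcal S_j\phi)_j\|_\gamma^2\le CP_m\phi^2$. The linear map
$$\Xi\phi=\phi-\bigl\{\mathcal T^+(\mathcal S_j\phi)_j\bigr\}_+$$
therefore satisfies $\|\Xi\phi\|_2^2\le C(P+P_m)\phi^2$, by (16). Every member of $\mathcal C$ is $\Xi h$, with $\|h\|_{\mathcal H_\circ}\le M$, plus an element of a fixed space of dimension at most $J(2\kappa+4)+\dim E$. Add to that space the at most $CN\gamma_*$ functions $\Xi\phi_r$ with $\nu_r>\gamma_*$, and apply (15) to the others. Since $\kappa\le N\gamma_*$, the class $\mathcal C$ has size $(CN\gamma_*,\gamma_*)$.

**Step 5: $\mathcal C$ approximates $f_0$.** Take
$$v_j=\bar f+\bar c-\psi_j^\kappa(\bar f+\bar c,\tilde f_{l(j)})/\omega_j\in V_j .$$
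Then $\omega_j(v_j-f_0)=-\xi_j-e_j$, where
$$e_j=\omega_ju+\psi_j^\kappa(f_0-u,\tilde f_{l(j)})-\psi_j(f_0,f_j^\dagger).$$
Taylor's theorem, (12) and the bounds on $u$ and $\omega_j-\omega_j^0$ give
$$|e_j|\le C\bigl(\eta|u|+N^{-1/2}+|\tilde f_{l(j)}-f_j^\dagger|\bigr).$$
Thus $P_me_j^2\le C\gamma$ by (15) and (18).

Let $\varrho=(\mathcal S_j(v_j-h_\circ))_j-\mathcal Tg_0$. By (19),
$$\langle\varrho,g\rangle_\gamma=-\sum_j\bigl[P_m\{(\xi_j+e_j)g_j\}+\gamma\langle g_{0j},g_j\rangle_{\mathcal H_j}\bigr].$$
It follows from (14), (16) and Cauchy–Schwarz that $\|\varrho\|_\gamma\le C\sqrt\gamma$. Now set $g^\circ=g_0+\mathcal T^+\varrho$. Then
$$g^\circ\in\mathcal T^+\bigl(\mathcal S_j(v_j-h_\circ)\bigr)_j+E,\qquad\|g^\circ-g_0\|_\gamma\le C\sqrt\gamma .$$
In particular, $(\sum_j\|g_j^\circ\|_{\mathcal H_j}^2)^{1/2}\le M+C$, and we fix $R$ to be at least this constant. Then $h_\circ+g_+^\circ\in\mathcal C$, and by (16) its squared distance from $f_0$ is at most $C\gamma$.

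**Step 6: iteration.** Suppose that update $i$ has $\gamma\ge2^{i-1}C_2\gamma_*$ and that (17) holds. Its class $\mathcal C$ is independent of fold $i$, which contains at least $n/(16i^2)$ participants when $N\ge C_0$. By Steps 4 and 5 and Lemma 8, with conditional probability at least $1-e^{-s-i}$, its output has squared error at most
$$C_R\Bigl\{\gamma+\frac{i^2(N\gamma_*+s+i)}N\Bigr\}\le C_R(\gamma+3i^3\gamma_*)\le C_R'\gamma .$$
The constants here depend on $R$ but not on $L$ or $\eta$. For $L\ge2C_R'$, the output satisfies (17) with $\gamma/2$ in place of $\gamma$.

The eigenvalues of $\mathcal H$ sum to at most $K$, so its ball of radius $M$ has size $(N^{1/2},M^2KN^{-1/2})$. By Lemma 8, with probability at least $1-e^{-s}$,
$$\mathrm d(\hat f_{\mathrm{init}},f_0)^2\le C_3(N^{-1/2}+s/N).$$
Fix $L=2\max(C_R',C_3,1)$. This also fixes $\eta$.

If $C_2\gamma_*>N^{-1/2}$, then $\hat f_{\mathrm{init}}$ already has squared error at most $C\gamma_*$. Otherwise, let $I$ be the largest integer with $2^{1-I}N^{-1/2}\ge C_2\gamma_*$. Since $\gamma_*\ge1/N$, this is one of the run lengths used. Condition (17) holds at the start of that run, and $\gamma_i\ge2^{i-1}C_2\gamma_*$ throughout. By induction, its output has squared error at most $L\gamma_1\le2LC_2\gamma_*$, outside a further event of probability $\sum_ie^{-s-i}$.

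Thus some candidate has squared error at most $C\gamma_*$ with probability at least $1-Ce^{-s}$. There are at most $C\log N$ candidates. They are uniformly bounded, are independent of the validation set, and include the external models. Apply Lemma 8 to this union of singletons, each of size $(1,0)$, and use $\log\log N\le C\kappa$. Adding a constant to $s$ completes the proof. ∎

#### A.2.4 Perturbing the external censoring law

Fix a small $c_0\in(0,1/4]$. Let $V=e^{c_0Z_1}$, with $Z_1$ uniform on $[0,1]$. Put
$$v_i=\mathbb EV^i,\qquad\mathcal L(u)=\mathbb Ee^{-uV},\qquad\mu=-\mathcal L'/\mathcal L,\qquad\varsigma=\operatorname{Var}(V)/v_1>0 .$$
Near zero, $\mu(u)=v_1+\sum_{i\ge1}\mu_iu^i$. Choose $r\in(0,\rho]$ so small that $\sum_{i\ge1}|\mu_i|(2r)^i\le\varsigma/2$. For a bounded function $\pi$ on $[0,1]$, define the entire function
$$F_\pi(y)=\frac1{v_1}\int_0^r\pi(u/r)\bigl\{-\mathcal L'(uy)-\mathcal L(uy)\mu(u)\bigr\}\,du .$$
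This will be the first-order effect of a change in censoring on the Cox limit.

**Lemma 9 (Richness of censoring perturbations).** *There exists $C_4\ge1$, depending only on $c_0$ and $r$, such that for $k\ge2$ and every real polynomial $\pi$ of degree at most $k$,*
$$\Bigl\{\int_0^1F_\pi(e^{c_0x})^2\,dx\Bigr\}^{1/2}\ge k^{-C_4k}\sup_{[0,1]}|\pi| .$$

*Proof.* Normalise so that $\sup_{[0,1]}|\pi|=1$. Expansion in Legendre polynomials shows that the absolute coefficients of a polynomial of degree at most $k$ sum to at most $C^k$ times its $L_2$-norm on any fixed interval. We use this fact repeatedly.

Let $\vartheta_i=\int_0^1(t/2)^i\pi(t)\,dt$. Expanding $\mathcal L$ and $\mathcal L'$, the coefficient of $y^i$ in $F_\pi$ is
$$\frac{r(-2r)^iv_i}{v_1\,i!}\,z_i,\qquad z_i=\Bigl(\frac{v_{i+1}}{v_i}-v_1\Bigr)\vartheta_i-\sum_{j\ge1}\mu_j(2r)^j\vartheta_{i+j}. \tag{20}$$
Moments are log-convex, so $v_{i+1}/v_i-v_1\ge\varsigma$ for $i\ge1$. If $i_*$ maximises $|\vartheta_i|$ over $i\ge1$, then $|z_{i_*}|\ge\varsigma|\vartheta_{i_*}|/2$. Writing $\pi(t)=\sum_j\pi_jt^j$, we also have
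$$C^{-k}\le\int_0^1t\,\pi(t)^2\,dt=\sum_{j=0}^k2^{j+1}\pi_j\vartheta_{j+1}\le C^k|\vartheta_{i_*}| .$$
Since $|\vartheta_i|\le2^{-i}$, this forces $i_*\le Ck$. Coefficient $i_*$ in (20) therefore has modulus at least $k^{-C'k}$, while coefficient $i$ has modulus at most $C^{i+1}/i!$ for every $i$.

Truncate $F_\pi$ at degree $k'=C''k\ge i_*$. Its $L_2$-norm on $[1,e^{c_0}]$ is then seen to be at least
$$C^{-k'}k^{-C'k}-C^{k'}/k'!\,.$$
As $k'!\ge(C''/e)^{k'}k^{C''k}$, the second term is at most half the first for a large enough integer $C''$. Substituting $y=e^{c_0x}$ finishes the proof. ∎

#### A.2.5 Proof of Theorem 4

**Upper bound.** Uniformly over $\mathcal P$, the Sobolev eigenvalues satisfy $\nu_r\le Cr^{-2\alpha_j/p_j}$ (Edmunds and Triebel, 1996). Hence $r_j(t)\le Ct^{-a_j}$, and this also holds in the affine case. The unit ball of $\mathcal H$ is compact in the supremum norm and the density of $P$ is at least $1/2$, so $\tau(\gamma)\to0$ uniformly. We may take $\chi=8$. Integrating the tail bound in Theorem 3 gives the result.

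**Preliminaries for the lower bound.** It suffices to obtain each term separately. Let $\mathsf U$ be the uniform law. In the new cohort, take $\lambda_0\equiv\Lambda$ and $T_{\mathrm C}=1$. All log-relative risks below are bounded by $\log2$, so (2) holds.

Given $W$, the Kullback–Leibler divergence between the outcome laws for $f$ and $f'$ is at most $\Lambda\{e^{f'}-e^f-e^f(f'-f)\}$. If the covariate densities are $\mathsf p$ and $\mathsf p'$, the divergence for the full data thus satisfies
$$\mathrm{KL}\le Cm\|\mathsf p-\mathsf p'\|_{L_2(\mathsf U)}^2+CN\|f-f'\|_{L_2(\mathsf U)}^2. \tag{21}$$

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Suppose that $f_\sigma=f_*+\sum_a\sigma_ab_a$ for sign vectors $\sigma$, where the $b_a$ are centred and orthogonal under $\mathsf U$. Suppose that all hypotheses have the same external models, and that $\mathrm{KL}\le1$ when one sign is changed. Then the maximum risk is at least $C^{-1}\sum_a\|b_a\|_{L_2(\mathsf U)}^2$.

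For a Sobolev space with parameters $(\alpha,p)$, fix a non-zero smooth function $\beta$ with compact support in $(0,1)^p$. Take it to be odd about $1/2$ in one coordinate. Given $t\ge1$, put
$$k=\lceil t^{1/(2\alpha+p)}\rceil,\qquad b_\sigma(x)=\epsilon\sum_{a\in\{0,\ldots,k-1\}^p}\sigma_a\beta(kx-a),\qquad\epsilon\le ck^{-\alpha}, \tag{22}$$
where $c$ is small. The Sobolev norm of $b_\sigma$ is at most $Cc$, by disjointness of supports for integer orders and by interpolation otherwise. Neighbours have squared distance at most $Cc^2/t$, and the Assouad bound is of order $\epsilon^2$. We take $\epsilon=ck^{-\alpha}$ unless stated otherwise.

**The term $N^{-a_0}$.** In the affine case this term is dominated by the last one. Otherwise take $P=\mathsf U$ and $f_0=h_0=b_\sigma$, with $t=N$ and with $\beta$ odd in $z_1$. Reflecting $z_1$ within a cell changes one sign while preserving $\mathsf U$ and the old covariates. The conditional law of $f_0(W)$ given the old covariates is therefore free of $\sigma$.

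By (L1), any fixed external designs give the same Cox limits for every $\sigma$. By (4), these can be chosen with supremum norm at most $C\epsilon\le M$. Use them as the external models, and apply (21) and Assouad's lemma.

**The term $\delta_{(j)}^2\wedge N^{-a_j}$.** Take $P=\mathsf U$ and $f_0=b_\sigma(X_j)$, with $t=N$ and $\epsilon=c(k^{-\alpha_j}\wedge\delta_{(j)})$. By (L1) and (L2), the Cox limit is $b_\sigma$ if $j\in S_l$ and is constant otherwise. We may thus set every $\tilde f_l=0$, and conclude in the same way.

**The term $m^{-a_j}$.** Take $f_0=b_\sigma(X_j)+c_0Z_1$ with $t=m$. Give $W$ the density
$$\mathsf p_\sigma(w)=1+\frac{v_1\{e^{-b_\sigma(x_j)}-1\}(z_1-1/2)}{\int_0^1(z-1/2)e^{c_0z}\,dz}.$$
For small $c$, this lies in $[1/2,2]$. The old covariates remain uniform, and
$$\mathbb E(e^{f_0}\mid X_1,\ldots,X_J)=v_1 .$$
By (L3), designs with sufficiently small $\Lambda_{\mathrm E}(1)$ have Cox limits within $\delta_l$ of a constant. We again set $\tilde f_l=0$. By (21), neighbours have $\mathrm{KL}\le Cc^2(m+N)/m\le1$, so Assouad's lemma applies.

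**The term $\log N/(N\log\log N)$.** Let $x$ be the first coordinate of $X_1$. Take $P=\mathsf U$ and $f_0=g(x)+c_0z_1$, where $g$ is continuous and $g(0)=0$. If $1\notin S_l$, set $\tilde f_l=0$, as permitted by (L1). Otherwise set $\tilde f_l=c_0x$. We construct many functions $g$ compatible with these scores.

Let $\epsilon=N^{-1/3}$, and let $\pi:[0,1]\to[0,3]$ be continuous and non-increasing. Use the external baseline hazard $\rho$, and measure time by $u=\rho t$. For small $\epsilon_1>0$, let the censoring survival function be proportional to
$$G(u)=\epsilon_1^{-1}\mathbb 1\{u<\epsilon_1\}+\epsilon\,\pi(u/r)\mathbb 1\{u<r\}.$$
Let $Q$ have density $\epsilon_2+(1-\epsilon_2)\epsilon_2^{-1}\mathbb 1\{x\le\epsilon_2\}$.

With $y=e^{g(x)}$, we have $q_{\mathrm E}=\mathcal L(uy)$ and $p_{\mathrm E}\propto-\int G(u)\,y\mathcal L'(uy)\,du$. By (4), the oscillation of the Cox limit $f^\dagger$ is bounded uniformly over designs. As $\epsilon_2\to0$, it follows that
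$$\frac{Q(q_{\mathrm E}e^{f^\dagger})}{Q(e^{f^\dagger})}\to\mathcal L(u)$$
uniformly in $u$. At the same time, the density of $F$ converges to a multiple of $-G(u)\mathcal L'(u)$. Substitute these limits into (7), and then let $\epsilon_1\to0$. The Cox limit converges uniformly, modulo constants, to $\Psi_\pi(g(x))$, where
$$\Psi_\pi(t)=t+\log\frac{v_1-\epsilon\int_0^r\pi(u/r)\mathcal L'(ue^t)\,du}{v_1+\epsilon\int_0^r\pi(u/r)\mathcal L(ue^t)\mu(u)\,du}.$$

We have $\Psi_\pi(0)=0$. Uniformly over $\pi$ and the complex unit disc, $\Psi_\pi(t)=t+\epsilon F_\pi(e^t)+O(\epsilon^2)$. For large $N$, Rouché's theorem gives a holomorphic inverse on $|t|\le1/2$, which is real on the real axis. Define $g_\pi(x)=\Psi_\pi^{-1}(c_0x)$. Then $g_\pi(0)=0$ and
$$g_\pi(x)=c_0x-\epsilon F_\pi(e^{c_0x})+O(\epsilon^2). \tag{23}$$
By Cauchy's estimates, $g_\pi-c_0x$ has Sobolev norm $O(\epsilon)$. Thus (3) holds for small $c_0$ and large $N$. Taking $\epsilon_1$ and then $\epsilon_2$ small places the Cox limit within $\delta_l$ of $c_0x$. Every such $g_\pi$ therefore gives a member of $\mathcal P$, with the same external models.

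Now put $k=\lfloor\log N/(12C_4\log\log N)\rfloor$, so that $k^{C_4k}\le N^{1/12}$. By Lemma 9, the functions $F_\pi(e^{c_0x})$, for polynomials of degree at most $k$, form a space of dimension $k+1$. Choose centred orthonormal elements $b_1,\ldots,b_k$ of this space. For each sign vector $\sigma$, there is a polynomial $\pi_\sigma$ with
$$-\epsilon F_{\pi_\sigma}(e^{c_0x})=\frac c{\sqrt N}\sum_{a=1}^k\sigma_ab_a(x),\qquad\sup_{[0,1]}|\pi_\sigma|\le c\sqrt k\,N^{-1/12}\le\frac1{2k^2}.$$
Markov's polynomial inequality gives $|\pi_\sigma'|\le1$ on $[0,1]$. Hence $\pi(t)=2-t+\pi_\sigma(t)$ is non-increasing with values in $[0,3]$.

By (23) and the linearity of $F_\pi$ in $\pi$, the corresponding log-relative risks are
$$f_\sigma=f_*+\frac c{\sqrt N}\sum_{a=1}^k\sigma_ab_a+O(N^{-2/3}),$$
uniformly, for a common function $f_*$. Neighbours have $\mathrm{KL}\le C(c^2+N^{-1/3})\le1$. Assouad's lemma and the triangle inequality give a maximum risk of at least $k/(CN)-CN^{-4/3}$, which is of the required order. ∎

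#### A.2.6 Proof of Proposition 5

Take $P=\mathsf U$, $f_0=b_\sigma(X_1)+c_0Z_1$ and $\tilde f_1=b_\sigma$, using (22) with $t=N$. These belong to $\mathcal P$ by (L3). Let $\Pi$ denote conditional expectation given $X_1$. The squared error of a convex combination equals
$$(1-\theta)^2\,\mathrm d(\Pi\hat f_\gamma,b_\sigma)^2+\bigl\|(1-\theta)(\hat f_\gamma-\Pi\hat f_\gamma)-c_0(Z_1-1/2)\bigr\|_2^2 .$$
If an admissible pair has $1-\theta\le c_0/(8M')$, then either $\theta=1$ or $\|\hat f_\gamma\|_2\le M'$. In both cases the second term is at least $c_0^2/64$. It therefore suffices to show that $\min_\gamma\mathrm d(\Pi\hat f_\gamma,b_\sigma)\ge\epsilon/C$ with probability bounded away from zero.

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there is a set $\Sigma$ of sign vectors with $\log|\Sigma|\ge k^{p_1}/C$ whose functions $b_\sigma$ are $\epsilon/C$-separated. Draw $\sigma$ uniformly from $\Sigma$. By (21), its mutual information $\mathsf I$ with the new data is at most $CN\epsilon^2\le Cc^2k^{p_1}$.

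Round each $\Pi\hat f_\gamma$ to its nearest member of this packing. This gives a list of at most $|\Gamma|$ elements that depends only on the new data. By Fano's inequality for lists, it contains $\sigma$ with probability at most
$$\frac{\mathsf I+\log2}{\log|\Sigma|-\log|\Gamma|}.$$
Since $k^{p_1}\asymp N^{1-a_1}$, this is at most $1/2$ when $c$ is small and $C_0$ is large. Whenever the list omits $\sigma$, every $\Pi\hat f_\gamma$ is at least half the packing distance from $b_\sigma$. Finally, $\epsilon^2\asymp N^{-a_1}$. ∎
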